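# Multiagent Learning against Agents of Any Finite Memory: Self-Recognition Costs Θ(log\* t)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in a repeated matrix game should converge to a Nash equilibrium against copies of itself, approach the best response against memory-bounded agents, and secure its maximin value otherwise. The algorithm CMLeS of Chakraborty and Stone does so under two conditions: a bound on the memory size is known, and the memory-bounded agents do not imitate the equilibrium. We give an algorithm, APEX, that needs neither condition. It is ε-optimal after $\tilde O(NH/\varepsilon^2)$ rounds, where $N$ is the number of feasible histories of the true memory size and $H$ is the bias span. In self-play it converges almost surely, and its expected total distance from equilibrium over $t$ rounds is $O(\log^* t)$, the iterated logarithm. We also determine the best possible order of this distance, among learners of polynomial sample complexity, for every equilibrium of every finite game. It is $\Theta(\log^* t)$ if some agent has an unused action and receives less than its highest payoff, and it is bounded otherwise.

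**Keywords:** Multiagent learning, memory-bounded agents, convergence in self-play, lower bounds

## 1. Introduction

An agent that learns among other agents rarely knows what they are. If they are learners like itself, it should reach a stable outcome with them. If they react to recent play by a fixed rule, it should learn that rule and exploit it. These goals conflict, because stability calls for an end to experiments, and some rules are revealed only by experiments.

Chakraborty and Stone (2014) address this conflict with CMLeS, which achieves convergence in self-play, targeted optimality against memory-bounded agents, and safety. Their result has three limitations.

First, it requires a known bound $K_{\max}$ on the memory size. Second, it excludes memory-bounded agents that follow the equilibrium from the start. In the Prisoner's Dilemma, an agent that first defects and then copies its opponent's last action has memory size one, yet CMLeS defects against it forever although cooperating earns more. Third, it gives no rate for convergence in self-play or for recognizing a memory-bounded agent. Its sample complexity bound covers only the subroutine that runs after recognition.

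This article removes all three limitations. Our algorithm, *Audit, Probe and Exploit* (APEX), has the following properties in every finite game (Theorem 4.4).

- **Convergence.** In self-play, the mixed actions converge almost surely to a Nash equilibrium. Their distances from it, summed over the first $t$ rounds, have expectation $O(\log^* t)$.
- **Targeted optimality.** Against all memory-bounded agents, of any memory size, the return is ε-optimal with high probability from round $\tilde O(NH/\varepsilon^2)$ on. This count includes the time needed for recognition. In the limit the return is almost surely optimal.
- **Safety.** Against arbitrary agents, the return is at least the security value minus ε, with high probability, from round $\tilde O(1/\varepsilon^2)$ on.

Under the assumptions of Chakraborty and Stone, $H$ may be replaced by their mixing time $T$. For a fixed game the two results compare as follows.

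| | CMLeS | APEX |
|---|---|---|
| Memory sizes covered | at most a known $K_{\max}$ | all |
| Agents that imitate the equilibrium | excluded | covered |
| Sample complexity | $\tilde O(NK_{\max}^3T^3/\varepsilon^7)$ after recognition | $\tilde O(NT/\varepsilon^2)$ in total |
| Total distance from equilibrium in self-play | no bound given | $O(\log^* t)$ |

When $K_{\max}$ is known, APEX can be stopped from experimenting, so that self-play is eventually exactly at equilibrium, as it is for CMLeS. We prove that this is in general impossible without $K_{\max}$, and that the rate $\log^* t$ is optimal. We also identify exactly the equilibria at which the cost can be avoided (Theorems 5.1 and 5.2).

Section 2 fixes notation. Section 3 presents the exploitation subroutine and Section 4 the full algorithm. Section 5 determines the optimal cost, Section 6 discusses related work, and Section 7 concludes. Three lemmas are proved in the appendices.

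## 2. Background and Concepts

At least two agents repeatedly play a known finite matrix game with payoffs in $[0,1]$. Each has at least two actions, randomizes privately, and observes all past actions. Let $Z$ be the set of joint actions.

We take the viewpoint of an agent $i$ with action set $A$ and utility $u$, and write $B$ for the joint actions of the others. Its payoff in round $t$ is $r_t$, and its *return* $\bar r_t$ is the average of $r_1,\dots,r_t$. Its *security value* is $SV=\max_p\min_b u(p,b)$, and a maximizing mixed action $p$ is a *safety policy*.

Fix a single-stage Nash equilibrium $x=(x_j)_j$. All copies of the algorithm compute the same $x$ from the game, for example the lexicographically first one. Let $y$ be the distribution that $x$ induces on $B$. Then $u(x)=\max_a u(a,y)\ge SV$. For a word $s=z_1\cdots z_k\in Z^k$ put $x(s)=\prod_l x(z_l)$. Let $\mu$ be the smallest positive value of $x(z)$ over $z\in Z$.

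**DEFINITION 1.** *Memory-bounded opponent:* The other agents form an opponent of memory size $K\ge1$ if their joint action in round $t$ has law $\pi(\cdot|s)$ for a fixed π, where the *window* $s$ consists of the last $\min(K,t-1)$ joint actions. A window is *feasible* if it has positive probability under some policy of $i$. We write $N$ for the number of feasible windows of length $K$.

Agent $i$ chooses its own actions freely, so $N\ge2^K$. Let $s\circ ab$ be the window that follows $s$ when $(a,b)$ is played.

**DEFINITION 2.** *Attainable return:* Let $H\ge1$. A number $g\in[0,1]$ is $H$-attainable if some function $h$ from the feasible windows to $[0,H]$ satisfies, for all feasible $s$,

$$g+h(s)\le\max_a\sum_b\pi(b|s)\big[u(a,b)+h(s\circ ab)\big].\tag{1}$$

The feasible windows are the states of a finite Markov Decision Process (MDP). Let $U^*$ be the minimum, over starting states, of its optimal long-run return. When that return does not depend on the starting state, as in the unichain case analyzed by Chakraborty and Stone, $U^*$ is the return of the best response. We make no structural assumption on the MDP.

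**LEMMA 2.1.** *(a) $U^*$ is $H$-attainable whenever $H\ge1$ bounds the span of the bias of an optimal stationary policy. (b) If from every feasible window some policy has expected $T$-round return at least $g$, then $g$ is $T$-attainable.*

*Proof.* Part (a) follows from the evaluation equation of that policy (Puterman, 1994, Chapter 8). For (b), let $V_k$ be the optimal $k$-round total payoff, and put $h=\max_{0\le k<T}(V_k-kg)\in[0,T]$. The right side of (1) is at least $g+\max_{1\le k\le T}(V_k-kg)$. This is at least $g+h$, since $V_T-Tg\ge0=V_0$. □

In particular, if the optimal policy has ε-return mixing time at most $T$, then $\max(U^*-\varepsilon,0)$ is $T$-attainable.

**DEFINITION 3.** *Self-play cost:* Let $d(p,p')=\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$ be the squared Hellinger distance. Let $\sigma_{j,l}$ be the *mixed action* of agent $j$ in round $l$, that is, the law of its action given the earlier joint actions. The cost up to round $t$ is

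$$D_t=\sum_{l\le t}\sum_j d(\sigma_{j,l},x_j).$$

For pure $x$, $\mathbb ED_t$ is within a factor of two of the expected number of off-equilibrium actions. Since $d(p,p')\le\|p-p'\|_1\le 2$, our lower bound on the cost also applies, up to a constant, to the summed $\ell_1$ distance and to the number of rounds in which some mixed action differs from equilibrium. We will use the standard inequality $d\le\mathrm{KL}$.

**Conventions.** The inputs are $\varepsilon,\delta\in(0,1/2]$. The letter $C$ denotes constants that depend only on the game and $x$. The notation $\tilde O$ hides these and factors polylogarithmic in the displayed quantities and $1/\delta$. We write $\log^* t$ for the number of applications of $\log_2$ that bring $t$ to at most 1.

*Epoch* $m$ consists of rounds $2^m,\dots,2^{m+1}-1$. In epoch $m$ we put

$$\beta=\varepsilon2^m/m,\qquad\Lambda=C_0\,(m+\log(1/\delta)),$$

where $C_0\ge1$ is a sufficiently large constant. By the AM–GM inequality,

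$$\sqrt{2^m\Lambda}\le\beta+\Lambda^2/\varepsilon.\tag{2}$$

An event of epoch $m$ is *negligible* if its probability is at most $\delta4^{-m}$.

## 3. Exploitation with Safety (EXPLOIT)

EXPLOIT is called during an epoch $m$ and runs to the end of that epoch. It holds an auction among guesses about the opponent. Each guess bids the return it expects to deliver, the highest bidder plays, and a guess that falls too far behind its bids is eliminated.

A *candidate* is a triple $(k,L,\eta)$ with $1\le k\le m$ and $L,1/\eta\in\{2,4,\dots,2^m\}$. Here $k$ guesses the memory size, $L$ guesses $H$, and η is a margin. There are $m^3$ candidates.

Using only the rounds it has controlled, a candidate records the number $n(s)$ of visits to each word $s\in Z^k$ and the empirical law $\hat\pi(\cdot|s)$ of the others' reply. For $n(s)\ge1$, let $\mathcal C(s)$ be the set of laws ν on $B$ with

$$d(\nu,\hat\pi(\cdot|s))\le|B|\Lambda/n(s).$$

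The candidate's *plan* is a pair $v\in[0,1]$, $h:Z^k\to[0,L]$ that maximizes $v$ subject to

$$v+h(s)\le\max_a\max_{\nu\in\mathcal C(s)}\sum_b\nu(b)\big[u(a,b)+h(s\circ ab)\big]\quad\text{whenever }n(s)\ge1.\tag{3}$$

The constraint set is compact and contains $(0,0)$, so a plan exists. The candidate's *bid* is $v-\eta$.

**Algorithm 1: EXPLOIT.** Start every candidate with no data and deficit 0, and repeat the following.

1. If no surviving candidate bids at least $SV$, play the safety policy for the rest of the epoch.
2. Otherwise the highest bidder controls a *phase*, during which its plan and its sets $\mathcal C(s)$ are frozen. In each round it plays an action maximizing (3), or any action if $n(s)=0$. It then updates its data and adds $v-\eta-r_t$ to its deficit.
3. The phase ends when the count just updated is one of $1,2,4,\dots$, or when the deficit exceeds $\beta/m^3$. In the second case the candidate is eliminated.

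**LEMMA 3.1.** *Outside a negligible event, the following bounds hold for the sum over every initial segment of the run.*

*(a) Against arbitrary agents, $\sum(SV-r_t)\le2\beta+C\Lambda^3/\varepsilon$.*

*(b) Against a memory-bounded opponent for which $g$ is $H$-attainable, $\sum(g-r_t)\le2\beta+C\Lambda^7NH/\varepsilon$.*

The proof is in Appendix A.

## 4. Audit, Probe and Exploit (APEX)

### 4.1. High level idea

An opponent with enough memory can imitate any finite handshake, so the copies must keep identifying themselves. They need do so only rarely. In an *audit*, everyone follows $x$ for $q$ rounds and then gives a signal. This tests whether the others have memory larger than $q$. If they do, then $N\ge2^q$, and the learner may wait until about round $2^q$ before testing again. Audit times therefore grow like a tower.

For a mixed equilibrium an audit is not enough. An opponent with a short memory can keep a clock in its own random-looking actions and signal on time. But it must then signal again whenever the same window recurs. We detect this with a *probe*, a frequency test that has no self-play cost because everyone plays $x$ during it.

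Some windows recur too rarely for the probe to examine them. We therefore count a signal only when it follows a *common* window. This notion is defined by a quantile, in such a way that an opponent with $N$ feasible windows either fails the probe or displays every common window within $\tilde O(N)$ samples.

### 4.2. The probe

Let $\gamma_k=1/(4k^2)$. Let $\theta_k$ be the least θ such that the words $s\in Z^k$ with $x(s)\le\theta$ have total $x$-probability at least $\gamma_k$. Call $s\in Z^k$ *common* if $x(s)\ge\theta_k$, and *light* if $x(s)\le\theta_k$. A word can be both. The light words have probability at least $\gamma_k$, and the words that are not common have probability at most $\gamma_k$.

The probe of epoch $m$ has $\rho=\lfloor\beta/(m+1)\rfloor$ segments of $m+1$ rounds each, throughout which agent $i$ plays $x_i$. The *$k$-word* of a segment consists of the $k$ joint actions preceding its last round. For all $1\le k\le m$, $s\in Z^k$ and $b\in B$, the agent counts:

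- $M(s)$, the segments with $k$-word $s$;
- $M(s,b)$, those among them in whose last round the others play $b$;
- $M_k$, the segments whose $k$-word is light.

The probe *passes* if every count is within $\sqrt{e\Lambda}+\Lambda$ of its mean $e$ under independent play of $x$. In self-play the counts are binomial and there are at most $C|Z|^m$ of them. By Bernstein's inequality, failure in self-play is negligible.

For a memory-bounded opponent, let Δ be the maximum of $\|\pi(\cdot|s)-y\|_1$ over the feasible common windows of length $K$, or 0 if there are none. The constant $c_0>0$ below is defined in Section 4.3.

**LEMMA 4.1.** *There is a constant $C_2$ with the following property. Let the opponent have memory size $K\le m$. Outside a negligible event, if the probe of epoch $m$ passes, then:*

*(a) every $s\in Z^K$ with $\rho x(s)\ge16\Lambda$ is feasible and satisfies $\|\pi(\cdot|s)-y\|_1\le10|B|\sqrt{\Lambda/(\rho x(s))}$;*

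*(b) if $2^m\ge C_2\Lambda^7N/\varepsilon$, then $\Delta\le c_0/(2m)$.*

The proof is in Appendix B.

### 4.3. The audit

For each agent $j$ fix an action $a_j^\circ$ with $p_j=x_j(a_j^\circ)<1$. A *block* of $w$ actions of agent $j$ is *valid* if $a_j^\circ$ occurs in it more than $p_jw$ times.

There is a constant $c_0\in(0,1)$ such that, for all $j$ and $w\ge1$, a block of independent draws from $x_j$ is valid with probability at most $1-c_0$, and with probability at least $c_0$ if $p_j>0$. Indeed, this probability is 0 if $p_j=0$. Otherwise it lies in $(0,1)$ for each $w$ and tends to $1/2$. Put

$$\lambda=\lceil(2/c_0)\log(2/\delta)\rceil.$$

Agent $j$ generates a valid block as follows.

- If $p_j>0$, it samples $w$ independent draws from $x_j$ conditioned on validity.
- If $p_j=0$, it puts $a_j^\circ$ in a uniformly random position and fills the other positions with independent draws from $x_j$.

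An audit opened in epoch $m$ has parameters $q=\lfloor2^{m/4}\rfloor$ and $w=m$. It is played in *slots* of $q+1$ rounds. In the first $q$ rounds of a slot, each agent $j$ plays $x_j$. The slot is *usable* if every nonempty suffix of the resulting word is common.

The last rounds of the first $\lambda w$ usable slots are the *signal rounds*. In them, each agent plays λ independently generated valid blocks, one after another. In the last round of every other slot it plays $x_j$.

An audit may extend over several epochs. It keeps its parameters and its earlier signal rounds, so an opponent cannot discard a bad block by stalling. When it closes, it *fails* if some other agent has played an invalid block.

**LEMMA 4.2.** *In self-play, each block contributes at most $C$ to the expected cost. With probability at least $1-Cw^{-1/16}$, the agent's mixed action is within $Cw^{-1/16}$ of $x_j$ in $\ell_1$ throughout the block. Both statements hold conditionally on the history before the block.*

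The proof is in Appendix C.

Against a memory-bounded opponent, call an audit *sharp* if $q\ge K$ and $w\Delta\le c_0/2$.

**LEMMA 4.3.** *Given the history at its opening, a sharp audit closes without failing with probability at most $\delta/2$.*

*Proof.* Fix an agent $j\ne i$. Whether a round is a signal round is decided before it is played. Since $q\ge K$, the window at a signal round is common. The conditional law of $j$'s action is therefore within Δ of $x_j$ in total variation.

Couple these actions with independent draws from $x_j$. Given the past, each block is then completed and valid with probability at most $1-c_0+w\Delta\le1-c_0/2$. Finally, $(1-c_0/2)^\lambda\le\delta/2$. □

### 4.4. The algorithm

Let $m_1\ge32$ be the least integer such that $16\lambda m(2^{m/4}+1)\le2^{m/2}$ for all $m\ge m_1$. Then $2^{m_1}\le C\lambda^5$. The variable κ records the memory size covered by the last closed audit.

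**Algorithm 2: APEX.** Set $\kappa=0$ and play $x_i$ before epoch $m_1$. In each epoch $m\ge m_1$, do the following.

1. **Audit.** If no audit is open and $\kappa\le m$, open one. If an audit is now open, play $16\lambda m$ of its slots. If it has then had all $\lambda w$ signal rounds, close it and set $\kappa=q$.
2. **Probe.** Run the probe.
3. **Check.** Raise an alarm if (i) some audit has ever failed, (ii) $\kappa\le m$, or (iii) this epoch's probe failed.
4. **Equilibrium.** While this epoch has no alarm, play $x_i$. Raise an alarm if (iv) the sum of $u(x)-r_t$ over this step exceeds $\sqrt{2^m\Lambda}$.
5. **Exploit.** After an alarm, run EXPLOIT for the rest of the epoch.

Steps 1 and 2 take at most $2^{m/2}+\beta<2^m$ rounds. Their timing depends only on the public history, so copies remain synchronized whatever alarms they raise.

### 4.5. Theoretical guarantees

**THEOREM 4.4.** *For every finite game, every equilibrium $x$ and all $\varepsilon,\delta\in(0,1/2]$, APEX has the following properties.*

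*1. (Convergence.) In self-play, almost surely $\sigma_{j,t}\to x_j$ for every $j$. For all $t\ge2$,*

$$\mathbb ED_t\le C\log(1/\delta)\,\log^* t.$$

*2. (Targeted optimality.) Fix any memory-bounded opponent and any $H$-attainable $g$. With probability at least $1-\delta$, simultaneously for all $t\ge2$,*

$$g-\bar r_t\le\frac{C\varepsilon}{\log t}+\frac{CNH\log^8(t/\delta)}{\varepsilon t}.\tag{4}$$

*In particular, on this event $\bar r_t\ge g-\varepsilon$ from round $\tilde O(NH/\varepsilon^2)$ on. Moreover, $\liminf\bar r_t\ge U^*$ almost surely.*

*3. (Safety.) Against arbitrary agents, the conclusions of part 2 hold with $SV$ in place of $g$ and $U^*$, and with 1 in place of $NH$.*

*Proof of part 1.* Suppose successive audits open in epochs $m$ and $m'$. Then $m'\ge\lfloor2^{m/4}\rfloor$, which for $m\ge32$ gives $m'/8\ge2^{m/8}$. So at most $\log^* t$ audits open by round $t$. By Lemma 4.2, their total expected cost is at most $C\lambda\log^* t$.

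Next we bound the probability that some agent raises an alarm in epoch $m$.

- Alarm (i) never occurs, because all blocks are valid.
- Slots are usable independently, each with probability at least $1-\sum_k\gamma_k>1/2$. An open audit needs at most $\lambda m$ of the $16\lambda m$ slots to be usable. By Hoeffding's inequality it remains open with probability at most $e^{-2\lambda m}\le4^{-m}$. An audit that opens and closes in epoch $m$ leaves $\kappa>m$. Hence alarm (ii) requires that an audit remained open in epoch $m-1$ or $m$, which has probability at most $5\cdot4^{-m}$.
- Alarm (iii) is negligible for each agent.
- Until the first alarm of the epoch, the joint actions in Step 4 are independent draws from $x$. By the maximal form of Hoeffding's inequality, a given agent raises the first alarm through (iv) with probability at most $e^{-2\Lambda}$.

So an alarm occurs in epoch $m$ with probability at most $C4^{-m}$, and it costs at most $C2^m$. The expected cost of all alarms is therefore at most $C$. No other rounds have a cost, which proves the bound on $\mathbb ED_t$.

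By the Borel–Cantelli lemma there are almost surely finitely many alarms. The $l$-th audit has $w\ge2^l$, so the exceptional probabilities in Lemma 4.2 are also summable. Hence $\sigma_{j,t}\to x_j$ almost surely.

*Proof of part 2.* Call an epoch $m\ge m_1$ *long* if $2^m\ge C_2\Lambda^7N/\varepsilon$. Since $N\ge2^K$, a long epoch has $m\ge K$.

Let $\mathcal F$ be the event that the first audit with $q\ge K$ is sharp and closes without failing. By Lemma 4.3 it has probability at most $\delta/2$. The negligible events of Lemmas 3.1 and 4.1, over all $m\ge32$, have total probability at most $\delta/2$. Assume that none of these events occurs.

We claim that Step 3 raises an alarm in every long epoch. Suppose it does not in epoch $m$. Then $\kappa>m\ge K$, so the first audit with $q\ge K$ has closed. That audit did not fail, and its block length satisfies $w\le m$. The probe passed, so $\Delta\le c_0/(2m)$ by Lemma 4.1(b). Thus the audit was sharp and $\mathcal F$ occurred, a contradiction.

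By Lemma 3.1(b) and (2), every initial segment of a long epoch therefore satisfies

$$\sum(g-r_t)\le4\beta+C\Lambda^7NH/\varepsilon.\tag{5}$$

An epoch that is not long satisfies (5) because of its length. The rounds before epoch $m_1$ lose at most $C\lambda^5$. Summing over $m\le\log_2t$ gives (4), since $\sum_{m\le\log_2t}2^m/m\le Ct/\log t$.

For the almost sure statement, take $g=U^*$ by Lemma 2.1(a). Almost surely, only finitely many negligible events occur. If $\Delta>0$, Lemma 4.1(b) shows that all sufficiently late probes fail. If $\Delta=0$, every audit with $q\ge K$ is sharp. By Lemma 4.3, almost surely some audit then fails or never closes, and (i) or (ii) holds from then on. In both cases (5) holds in all late epochs, so $\liminf\bar r_t\ge U^*$.

*Proof of part 3.* Relative to $SV$, Steps 1 and 2 lose at most $2^{m/2}+\beta$. Step 4 loses at most $\sqrt{2^m\Lambda}+1$, because $u(x)\ge SV$. Step 5 is covered by Lemma 3.1(a). So, outside a negligible event, (5) holds with $SV$ for $g$ and 1 for $NH$. We conclude as in part 2. □

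**COROLLARY 4.5.** *(a) If every audit uses $w=1$, then parts 2 and 3 still hold. In self-play, all agents then play exactly $x$ in all but $C\log(1/\delta)\log^* t$ of the first $t$ rounds, in expectation.*

*(b) Given $K_{\max}$, stop opening audits and drop alarm (ii) once $\kappa\ge K_{\max}$. Then (4) holds with probability at least $1-\delta$ against every opponent with $K\le K_{\max}$, and part 3 is unchanged. In self-play the expected cost is bounded, and almost surely all agents play exactly $x$ from some round on.*

*Proof.* For (a), parts 2 and 3 used only $w\le m$, and each audit now has λ signal rounds. For (b), the absence of an alarm in a long epoch still implies $\kappa\ge K$. In self-play there are boundedly many audits, each closes almost surely, and the alarms are bounded as before. □

## 5. The Optimal Cost of Self-Recognition

**DEFINITION 4.** *Blind agent:* Agent $i$ is blind at $x$ if $x_i$ gives some action probability zero and $u(x)<\max_zu(z)$.

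A blind agent has something to gain, and equilibrium play does not show it how the others would react to all its actions. In the Prisoner's Dilemma both agents are blind at the unique equilibrium. In Rock-Paper-Scissors neither is.

### 5.1. A lower bound when some agent is blind

Let $i$ be blind and put $G=\max_zu(z)-u(x)>0$. Say that a policy of $i$ *learns in time* $\tau(\cdot)$ if, against every opponent of memory size $K$ and for every $K$-attainable $g$,

$$\Pr(\bar r_t\ge g-G/4)\ge1/2\qquad\text{for all }t\ge\tau(K).$$

Since $N\le|Z|^K$, any sample complexity polynomial in $N$ and $H$ at accuracy $G/4$ gives $\tau(K)\le2^{O(K)}$. This includes APEX.

**THEOREM 5.1.** *Consider any profile of policies in which the policy of a blind agent learns in time τ.*

*(a) $\mathbb ED_t\to\infty$. With positive probability, some mixed action differs from equilibrium in infinitely many rounds.*

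*(b) If $\tau(K)\le2^{O(K)}$, then $\mathbb ED_t\ge(\mu/100)\log^* t-O(1)$.*

*Proof.* Fix $n\ge1$ and put

$$K=\lceil4/G\rceil(n+1),\qquad t=\big\lceil\max\{\tau(K),\,4n/G,\,32/G^2\}\big\rceil.$$

We show that $\phi=\mathbb E[D_t-D_n]$ is at least $\mu/100$.

*An imitator.* Choose $a'$ with $x_i(a')=0$, and let $(a^*,b^*)$ maximize $u$. Define an opponent of memory size $K$ as follows. In rounds $1,\dots,n$ its window is the whole history, and each of its agents follows its policy from the given profile. In later rounds, they play $b^*$ if the window contains $n+1$ consecutive plays of $a'$ by agent $i$, and $y$ otherwise. The length of the window tells them which rule applies.

From any window, playing $a'$ for $n+1$ rounds and then $a^*$ earns a $K$-round return of at least $\max u-G/4$. By Lemma 2.1(b), $u(x)+3G/4$ is $K$-attainable.

Let $P'$ be the law of the first $t$ rounds when $i$ faces this opponent, and let $\mathcal E=\{\bar r_t\ge u(x)+G/2\}$. Then $P'(\mathcal E)\ge1/2$.

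*A change of measure.* Let $P$ be the law under the given profile. For a set $J$ of agents, let $Q_J$ be the law when each $j\in J$ switches to $x_j$ after round $n$. Let $\mathcal S$ be the event that all actions in rounds $n+1,\dots,t$ lie in the supports of the $x_j$. We claim that, for every event $\mathcal A$,

$$P(\mathcal A)\le Q_J(\mathcal A\cap\mathcal S)+\phi+\sqrt{2\phi/\mu}.\tag{6}$$

For a mixed action $p$ of agent $j$, let α be its mass outside the support of $x_j$. Then $\alpha\le d(p,x_j)$, so $P(\mathcal S^c)\le\phi$. Let $\tilde p$ equal $p$ outside that support and $(1-\alpha)x_j$ on it. With sums taken over the support,

$$\mathrm{KL}(p\|\tilde p)=\sum p\log\frac p{x_j}-(1-\alpha)\log(1-\alpha)\le\sum p\Big(\frac p{x_j}-1\Big)+\alpha=\sum\frac{(p-x_j)^2}{x_j}\le\frac{4\,d(p,x_j)}\mu.$$

Let $\tilde Q$ be the law when the agents in $J$ replace each mixed action $p$ by $\tilde p$ after round $n$. The chain rule gives $\mathrm{KL}(P\|\tilde Q)\le4\phi/\mu$. Also $\tilde Q\le Q_J$ on each path in $\mathcal S$. Pinsker's inequality now gives (6).

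*The cost of one interval.* Write $Q$ for $Q_J$ when $J$ contains all agents. The event $\mathcal E$ requires the sum of $r_l-u(x)$ over $n<l\le t$ to be at least $tG/4$. By Hoeffding's inequality,

$$Q(\mathcal E)\le e^{-tG^2/8}<1/8.$$

When $J$ contains all agents but $i$, the laws $Q_J$ and $P'$ agree on $\mathcal S$, because there $a'$ is played at most $n$ times. Apply (6) to $\mathcal E$ with the first choice of $J$, and to $\mathcal E^c$ with the second. Adding gives

$$1\le\tfrac18+\tfrac12+2\big(\phi+\sqrt{2\phi/\mu}\big),$$

which forces $\phi\ge\mu/100$.

*Iteration.* Let $n_0=1$, and let $n_{l+1}$ be the value of $t$ for $n=n_l$. Then $\mathbb ED_{n_l}\ge\mu l/100$, so $\mathbb ED_t\to\infty$.

In case (b), $n_{l+1}\le2^{cn_l}$ for some constant $c\ge2$. The numbers $z_l=2cn_l$ then satisfy $z_{l+1}\le2^{z_l}$. Hence $\log^* n_l\le l+O(1)$, which proves (b).

Finally, suppose that almost surely all agents play exactly $x$ from some round on. Choose $n$ so that this holds after round $n$ with probability at least $0.9$. Each path in $\mathcal S$ along which the profile prescribes $x$ after round $n$ has the same probability under $P$, $Q$ and $P'$. So $P'(\mathcal E)\le1/8+0.1<1/2$, a contradiction. □

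### 5.2. Bounded cost when no agent is blind

**THEOREM 5.2.** *Suppose no agent is blind at $x$, and run APEX without Step 1 and without alarms (i) and (ii). In self-play, $\mathbb ED_t\le C$, and almost surely all agents play exactly $x$ from some round on. Safety holds as in Theorem 4.4. Against a memory-bounded opponent with $H$-attainable $g$, with probability at least $1-\delta$, we have $\bar r_t\ge g-\varepsilon$ from round*

$$\tilde O\big(NH/\varepsilon^2+\mu^{-K}H^2/\varepsilon^4\big)$$

*on. This bound is polynomial, since $\mu^{-K}\le N^{\log_2(1/\mu)}$.*

*Proof.* The claims on self-play and safety follow as in Theorem 4.4. Against a memory-bounded opponent, outside a negligible event, an epoch satisfies (5) with an additional term $2^m(g-u(x))^+$. This term comes from Step 4, so it is needed only if the probe passes.

If $u(x)=\max u$, the term is zero, because (1) at a maximizer of $h$ gives $g\le\max u$.

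Otherwise $x_i$ has full support, and $\mu\le1/2$. Let $S=\{s\in Z^K:x(s)>0\}$. Consider an epoch with $2^m\ge C_3\Lambda^5\mu^{-K}H^2/\varepsilon^3$, where $C_3$ is a large constant, and suppose its probe passes. Here $m\ge K$ and $\rho\ge\varepsilon2^m/(4m^2)$. By Lemma 4.1(a), outside a negligible event, every $s\in S$ is feasible and

$$\|\pi(\cdot|s)-y\|_1\le\frac{\varepsilon}{2Hm}.$$

Apply (1) at an $s$ that maximizes $h$ over $S$. Replacing $\pi(\cdot|s)$ by $y$ changes the right side by at most $\varepsilon/m$. Since $x_i$ has full support, $s\circ ab\in S$ for every $a$ and every $b$ with $y(b)>0$. Therefore

$$g\le\max_au(a,y)+\varepsilon/m=u(x)+\varepsilon/m,$$

and the additional term is at most β.

In the remaining epochs, bound the loss by the length of the epoch. Summing over epochs proves the claim. □

Fix δ and a sufficiently small ε. Theorems 4.4, 5.1 and 5.2 together show that the least self-play cost among algorithms of polynomial sample complexity is $\Theta(\log^* t)$ if some agent is blind at $x$, and $O(1)$ otherwise.

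## 6. Related Work

Bowling and Veloso (2001) proposed combining convergence in self-play with a best response to stationary agents. AWESOME (Conitzer and Sandholm, 2007) achieves both in all finite games. From it we take the use of a commonly computed equilibrium that is tested over growing epochs. Powers and Shoham (2005) studied targeted optimality and safety against agents of known bounded memory, with a payoff criterion in self-play.

The closest work is CMLeS (Chakraborty and Stone, 2014). Its copies identify themselves by acting differently after identical windows of length $K_{\max}$, and our audits build on that idea. CMLeS lets each copy draw an equilibrium at random until the draws agree, whereas we select one by a deterministic rule. The tower schedule, its combination with a passive test on common words, and the classification in Section 5 are, to our knowledge, new.

Recognition by a secret handshake goes back to Robson (1990). That players of bounded recall can hide information in their own random-looking actions is known from work on concealed correlation (Peretz, 2013; Bavly and Neyman, 2014). Loftin and Oliehoek (2022) prove other impossibility results for learning with adaptive partners.

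A separate literature studies exploitation without a self-play requirement. For an MDP with $S$ known states, regret $\tilde O(\sqrt{HS|A|t})$ is achievable up to lower-order terms; see Zamir, Zurek and Chen (2026). Our sample complexity has the corresponding dependence on the number of states, $H$ and ε. Given upper bounds on the memory size and the span, Masoumian and Wright (2024) obtain regret $\tilde O(K_{\max}(H|A|^{K+1}|B|^K)^{3/2}\sqrt t)$ in repeated games. This yields a sample complexity cubic in $H|Z|^K$, though their algorithm, unlike ours, does not take ε as an input.

EXPLOIT is assembled from known techniques:

- optimism with doubling counts (Jaksch et al., 2010);
- span constraints (Bartlett and Tewari, 2009);
- following the most optimistic model until it underperforms (Maillard et al., 2013);
- equal budgets and shifted estimates in model selection (Pacchiano et al., 2020; Cutkosky et al., 2021);
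- a bound on cumulative variance in terms of the span, as in Zamir et al. (2026).

Other criteria for play against adaptive agents include non-exploitability (DiGiovanni and Tewari, 2022) and repeated policy regret (Liu et al., 2026). Arora et al. (2018) show that policy regret and external regret can be incompatible.

## 7. Conclusion and Future Work

Convergence, targeted optimality and safety can be achieved together without a bound on the memory size and without excluding any memory-bounded opponent. At polynomial sample complexity, the price in self-play is $\Theta(\log^* t)$ when some agent is blind, and bounded otherwise.

Several questions remain. Our bounds treat the game as fixed, and we have not optimized their dependence on its size. The upper and lower bounds on the cost differ by a factor $\log(1/\delta)$. We make no claim about the time needed to solve (3). It would also be useful to know the price of self-recognition when actions are observed with noise, or when the opponent has hidden states.

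## Appendix

### A. Proof of Lemma 3.1

No deficit ever exceeds $\beta/m^3+1$. So, over the rounds controlled by candidates, the bids exceed the payoffs by at most $\beta+m^3$ in total. By the maximal Azuma–Hoeffding inequality, outside a negligible event the safety policy loses at most $\sqrt{2^m\Lambda}$ relative to $SV$. Every winning bid is at least $SV$. With (2), this proves (a).

For (b), put $\Gamma=C_1\Lambda^7NH/\varepsilon$, where the constant $C_1\ge1$ is chosen at the end. If $2^m\le2\Gamma$, the claim is trivial. Otherwise there is a candidate $(K,L,\eta)$ with

$$H\le L\le2H,\qquad\Gamma\le\eta2^m\le2\Gamma.$$

We show that, outside a negligible event, this candidate always bids at least $g-\eta$ and is never eliminated. Every winning bid is then at least $g-\eta$, and the safety policy is used only if $SV>g-\eta$. The argument for (a) then gives (b), with an additional loss of $\eta2^m\le2\Gamma$.

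**The bid.** The successive replies that the candidate observes at a window $s$ can be realized as an initial segment of a sequence of independent draws from $\pi(\cdot|s)$. For $n$ such draws, the method of types gives

$$\Pr\big(\mathrm{KL}(\hat\pi\|\pi)>z/n\big)\le(n+1)^{|B|}e^{-z}$$

(Cover and Thomas, 2006, Theorem 11.2.1). Take $z=|B|\Lambda$ and a union bound over $s$ and $n\le2^m$. Outside a negligible event, $\pi(\cdot|s)\in\mathcal C(s)$ at all times for all visited $s$.

The pair $(g,h)$ from (1), with $h=0$ on infeasible words, then satisfies (3). Hence $v\ge g$.

**One round.** Number the candidate's own rounds $t=1,2,\dots$, and let $\mathbb E_t$ denote expectation given the past. Let $(v_t,h_t)$ be its plan, and let $s_t$ and $s_t'$ be the windows before and after the round. Let $n_t$ be the count of $s_t$ before the round. Put

$$Y_t=h_t(s_t')-h_t(s_t),\qquad X_t=r_t-v_t+Y_t,\qquad\omega_t=\frac{8|B|\Lambda}{\max(1,n_t)}.$$

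Note that $|X_t|\le2L$. We claim that

$$\mathbb E_tX_t\ge-\xi_t,\qquad\text{where }\xi_t=2\sqrt{\omega_t\,\mathbb E_tX_t^2}+2L\omega_t.\tag{7}$$

This is trivial if $n_t=0$. Otherwise the count at the start of the phase was more than $n_t/2$. Since $\sqrt d$ is a metric, the maximizer ν in (3) satisfies $d(\nu,\pi(\cdot|s_t))\le\omega_t$. By (3), $X_t$ has nonnegative mean when the reply is drawn from ν.

Write $\nu-\pi=(\sqrt\nu-\sqrt\pi)\big(2\sqrt\pi+(\sqrt\nu-\sqrt\pi)\big)$. The Cauchy–Schwarz inequality gives, for any function $f$ on $B$,

$$|\mathbb E_\nu f-\mathbb E_\pi f|\le2\sqrt{d(\nu,\pi)\,\mathbb E_\pi f^2}+d(\nu,\pi)\|f\|_\infty.$$

This proves (7).

**The variance.** The candidate visits at most $N$ windows, so it has at most $N(m+1)+1$ phases. We can choose $\Omega=CN\Lambda^2$ to bound this number, Λ, and $\sum_t\omega_t$.

All sums below run over the candidate's first ℓ rounds. Put $W=\ell+\sum\mathbb E_tY_t^2$. Then

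$$\sum\mathbb E_tX_t^2\le2W,\qquad\sum\xi_t\le C\big(\sqrt{\Omega W}+L\Omega\big).$$

Freedman's (1975) inequality concerns a martingale started at 0 with increments bounded by $R$. The probability that it reaches $z$ at a time when its total conditional variance $V$ is at most $V_0$ is at most $\exp(-z^2/(2V_0+2Rz))$. Take a union bound over $V_0=R^2,2R^2,\dots,2^mR^2$ and both signs. Outside a negligible event, the martingale is at most $C(\sqrt{\Lambda V}+R\Lambda)$ in absolute value at all times up to $2^m$.

We apply this to the centered versions of $X_t$ and of

$$\Phi_t=h_t(s_t')^2-h_t(s_t)^2=Y_t^2+2h_t(s_t)Y_t.$$

We have $|\Phi_t|\le\min(L^2,2L|Y_t|)$. Telescoping within phases gives $\sum\Phi_t\le L^2\Omega$. Therefore

$$\sum\mathbb E_t\Phi_t\le C\big(L^2\Omega+L\sqrt{\Omega W}\big).$$

By (7), $\mathbb E_tY_t\ge-1-\xi_t$, so $\mathbb E_tY_t^2\le\mathbb E_t\Phi_t+2L(1+\xi_t)$. Summing gives $W\le C(L\ell+L^2\Omega+L\sqrt{\Omega W})$, and hence

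$$W\le C(L\ell+L^2\Omega).$$

**The deficit.** Telescoping also gives $\sum Y_t\le L\Omega$. By (7) and the martingale bound for $X_t$,

$$\sum(v_t-r_t)=\sum Y_t-\sum X_t\le C\big(\sqrt{\Omega W}+L\Omega\big)\le C\big(\sqrt{L\Omega\ell}+L\Omega\big).$$

The deficit is this sum minus $\eta\ell$. Maximizing over ℓ, it is at most

$$\frac{CL\Omega}\eta\le\frac{C\varepsilon2^m}{C_1\Lambda^5}.$$

Here $C$ does not depend on $C_1$. For $C_1\ge C$, the deficit is at most $\varepsilon2^m/m^4=\beta/m^3$, so the candidate is never eliminated. For $C_0$ large, the union of the exceptional events above is negligible. □

### B. Proof of Lemma 4.1

Fix a feasible $s\in Z^K$. The successive replies in the last rounds of segments with $K$-word $s$ can be realized as an initial segment of a sequence of independent draws from $\pi(\cdot|s)$. Apply Hoeffding's inequality, with a union bound over $s$, $b$ and the number of draws. Outside a negligible event,

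$$|M(s,b)-M(s)\pi(b|s)|\le\sqrt{M(s)\Lambda}\quad\text{for all such }s\text{ and all }b.$$

Assume this, and assume that the probe passes. Every count with mean $e\ge16\Lambda$ is then within $2\sqrt{e\Lambda}\le e/2$ of $e$.

(a) Let $e=\rho x(s)\ge16\Lambda$. Then $M(s)\ge e/2>0$, so $s$ is feasible. Also $|M(s,b)-e\,y(b)|\le2\sqrt{e\Lambda}$, and so $|M(s,b)-M(s)y(b)|\le4\sqrt{e\Lambda}$. Dividing by $M(s)$ gives

$$|\pi(b|s)-y(b)|\le8\sqrt{\Lambda/e}+\sqrt{2\Lambda/e}\le10\sqrt{\Lambda/e}.$$

Now sum over $b$.

(b) The hypothesis gives $\rho\ge\varepsilon2^m/(4m^2)\ge C_2m^4\Lambda N/4$. Since $\gamma_K\ge1/(4m^2)$,

$$\gamma_K\rho\ge C_2m^2\Lambda N/16.$$

The count $M_K$ has mean at least $\gamma_K\rho$. For $C_2$ large, it follows that $M_K\ge\gamma_K\rho/2$.

Each light word has a count with mean at most $\rho\theta_K$, so that count is at most $2(\rho\theta_K+\Lambda)$. At most $N$ distinct words of length $K$ occur. Hence

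$$\gamma_K\rho/2\le2N(\rho\theta_K+\Lambda).$$

For $C_2$ large this gives $\rho\theta_K\ge C_2m^2\Lambda/128\ge16\Lambda$. So part (a) applies to every common word of length $K$, and

$$\Delta\le\frac{10|B|}m\sqrt{\frac{128}{C_2}}\le\frac{c_0}{2m}$$

for $C_2$ large. □

### C. Proof of Lemma 4.2

In self-play, the positions of the signal rounds and the actions of the other agents reveal nothing about the unplayed part of a block beyond what the played part reveals. So the mixed action in a signal round is the law of the next entry of the block given the earlier entries. Write $p=p_j$.

**Case $p=0$.** The mixed action plays $a_j^\circ$ with some probability α, and otherwise follows $x_j$. Its cost is $\alpha+(1-\sqrt{1-\alpha})^2\le2\alpha$. The expected sum of the α's over the block is 1, since $a_j^\circ$ is played exactly once.

Until $a_j^\circ$ is played, α is the reciprocal of the number of remaining positions. Afterwards it is 0. So α exceeds $w^{-1/2}$ only if the chosen position is among the last $\sqrt w$, which has probability at most $w^{-1/2}$.

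**Case $p>0$.** Let $P$ be the law of $w$ independent draws from $x_j$, and let $\tilde P$ be $P$ conditioned on validity. By $d\le\mathrm{KL}$ and the chain rule, the expected cost is at most

$$\mathrm{KL}(\tilde P\|P)=\log\frac1{P(\text{valid})}\le\log\frac1{c_0}.$$

Let $f_l$ be the $P$-probability of validity given the first $l$ entries. Under $\tilde P$, entry $l+1$ equals $a$ with conditional probability $x_j(a)f_{l+1}/f_l$, where $f_{l+1}$ is evaluated with that entry equal to $a$. The possible values of $f_{l+1}$ differ by at most one atom of the binomial law with parameters $w-l-1$ and $p$, and $f_l$ is their average. Hence

$$|f_{l+1}-f_l|\le C(w-l)^{-1/2}.$$

Put $k=\lceil w^{1/4}\rceil$ and exclude two events.

- The first is that $f_l<w^{-1/16}$ for some $l$. By stopping at the first such $l$, its $\tilde P$-probability is at most $w^{-1/16}/c_0$.
- The second is that the number of occurrences of $a_j^\circ$ among the first $w-k$ entries lies in $(pw-k,pw]$. Its $\tilde P$-probability is at most $Ck/\sqrt w\le Cw^{-1/4}$.

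Outside the first event, for $l<w-k$ the mixed action is within $Ck^{-1/2}w^{1/16}\le Cw^{-1/16}$ of $x_j$. Outside the second, a valid block already has more than $pw$ occurrences of $a_j^\circ$ after $w-k$ entries. Then $f_l=1$ for all $l\ge w-k$, and the remaining mixed actions equal $x_j$. □
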